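# Sharp Wasserstein Discretization Error of First Hitting Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A first hitting diffusion model returns the point at which a diffusion leaves a domain. In practice the diffusion is replaced by its Euler scheme with step $\Delta$. We determine the resulting Wasserstein error up to constants, for Lipschitz, uniformly elliptic coefficients on a bounded $C^2$ domain. If the boundary is connected, the $\mathcal W_p$ error is of exact order $\sqrt{p\Delta}$, with constants independent of $p$ and of the waiting time $T$. After projection onto the boundary, even the $\mathcal W_\infty$ error is $O(\sqrt\Delta)$. The best previously proved $\mathcal W_2$ bound that we know of is $O(\Delta^{1/4})$. If the boundary is disconnected, the error is of order $\Delta^{1/(2p)}$ for all starting points close enough to it. The bound $\mathcal W_2^2=O(e^{cT}\Delta)$ stated by Ye, Wu and Liu is therefore false in general. In our setting it holds for all starting points exactly when the boundary is connected, and then without the factor $e^{cT}$.

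## 1 Introduction

First hitting diffusion models (FHDM), introduced by Ye, Wu and Liu [18], generate data on a set $\Omega$ by running a diffusion until it reaches $\Omega$. A sampler runs a discretization of this diffusion, which follows a slightly different path and notices the crossing late.

Theorem 1 of [18] states that the squared Wasserstein error of the output is $O(e^{cT}\Delta)$, where runs longer than $T$ are discarded. Its proof has a gap. It quotes an $O(\Delta^{1/2})$ bound on the mean difference of the exit times and then uses it as $O(\Delta)$. It also omits the Brownian displacement between the two exit times.

The rigorous results are of two kinds. 1) *Pathwise bounds* drive both processes with the same noise and give $\mathcal W_2=O(\Delta^{1/4})$ [5]. 2) *Weak bounds* give order $\Delta^{1/2}$ for a fixed, sufficiently regular test function [9, 10]. Estimates of the second kind do not by themselves control $\mathcal W_2$, which also detects errors at small spatial scales.

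In this work we compare the two exit distributions at every scale down to $\sqrt\Delta$ and build a coupling from these comparisons. This gives matching upper and lower bounds in every $\mathcal W_p$, uniformly in $T$. We need no more smoothness than [18], and the coefficients may depend on time. We do assume a uniform grid, a bounded domain and uniform ellipticity. An example shows that ellipticity cannot be dropped.

## 2 Main Framework

### 2.1 First Hitting Diffusion and Its Discretization

Let $V\subset\mathbb R^d$ have boundary $\Omega$. Consider
$$dZ_t=b_t(Z_t)\,dt+\sigma_t(Z_t)\,dW_t,\qquad Z_0=z_0\in V,\qquad \tau=\inf\{t:Z_t\notin V\}.$$
With $t_k=k\Delta$, the Euler scheme is
$$\bar Z_{k+1}=\bar Z_k+b_{t_k}(\bar Z_k)\Delta+\sigma_{t_k}(\bar Z_k)(W_{t_{k+1}}-W_{t_k}),\qquad \bar Z_0=z_0.$$
It stops at step $N=\min\{k:\bar Z_k\notin V\}$, that is, at time $\bar\tau=t_N$. Write $x^*$ for a measurably chosen nearest point to $x$ in $\bar V$. For $T\in(0,\infty]$ define
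$$\pi_T=\mathrm{Law}(Z_\tau\mid\tau\le T),\qquad \bar\pi_T=\mathrm{Law}(\bar Z_N\mid\bar\tau\le T),\qquad \bar\pi_T^*=\mathrm{Law}(\bar Z_N^*\mid\bar\tau\le T).$$

**Assumption 1.** The coefficients $b$ and $\sigma$ are bounded by $L$ and are $L$-Lipschitz for the parabolic distance $|x-x'|+|t-t'|^{1/2}$. Moreover $\sigma\sigma^\top\succeq L^{-2}I$.

**Assumption 2.** $V$ is bounded, open and connected, and $\Omega$ is of class $C^2$.

### 2.2 Discretization Error

Let $\Gamma$ range over the connected components of $\Omega$. The mass sent to the wrong component is
$$\kappa_T=\tfrac12\sum_\Gamma|\bar\pi_T^*(\Gamma)-\pi_T(\Gamma)|.$$

**Theorem 1.** *Under Assumptions 1 and 2, fix $z_0\in V$ and $T_0>0$. There are $c,C,\Delta_0>0$, depending only on $V,L,z_0,T_0$, such that the following hold for all $\Delta\le\Delta_0$ and $T\in[T_0,\infty]$.*

*(a) We have $\kappa_T\le C\sqrt\Delta$. There is a coupling of $\bar\pi_T^*$ and $\pi_T$ whose two points are within $C\sqrt\Delta$ with probability at least $1-\kappa_T$.*

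*(b) For every $p\in[1,\infty)$,*
$$c\big(\sqrt{p\Delta}+\kappa_T^{1/p}\big)\le\mathcal W_p[\bar\pi_T,\pi_T]\le C\big(\sqrt{p\Delta}+\kappa_T^{1/p}\big).$$

*In particular, if $\Omega$ is connected, then*
$$\mathcal W_\infty[\bar\pi_T^*,\pi_T]\le C\sqrt\Delta,\qquad c\sqrt{p\Delta}\le\mathcal W_p[\bar\pi_T,\pi_T]\le C\sqrt{p\Delta}.$$

Intuitively, the term $\sqrt{p\Delta}$ is the size of the last step's overshoot. Rearranging mass along a connected boundary costs no more than this. The next result shows that part (a) is also sharp.

**Theorem 2.** *Under Assumptions 1 and 2, let $z_0\in V$ be sufficiently close to $\Omega$, in terms of $V$ and $L$ only. There are $c,\Delta_0,T_1>0$ such that, for all $\Delta\le\Delta_0$ and $T\in[T_1,\infty]$,*
$$\mathcal W_1[\bar\pi_T^*,\pi_T]\ge c\sqrt\Delta.$$
*If $\Omega$ is disconnected, then also $\kappa_T\ge c\sqrt\Delta$. In that case $\mathcal W_p[\bar\pi_T,\pi_T]\asymp\sqrt{p\Delta}+\Delta^{1/(2p)}$.*

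Some condition on $z_0$ is needed. For Brownian motion started at the center of a ball, $\bar\pi_T^*=\pi_T$ by symmetry.

**Example 1 (Sphere hitting).** Let $V$ be the unit ball with $d\ge2$, let $\sigma=I$, and let $b$ be a bounded Lipschitz network. Then $\mathcal W_2^2[\bar\pi_T,\pi_T]\asymp\Delta$, uniformly in $T\ge T_0$.

**Example 2 (Boolean hitting).** Take Brownian motion in $(0,1)$, started near $0$. It satisfies the hypotheses of [18, Theorem 1] for large $T$, yet $\mathcal W_2^2[\bar\pi_T,\pi_T]\asymp\sqrt\Delta$. A spherical shell gives such a counterexample in every dimension $d\ge2$.

**Example 3 (Degenerate noise).** In the unit disc take $b=0$ and $\sigma(z)=\mathrm{diag}(1,\sin z_2)$. The boundary is connected and non-characteristic, as [18] requires. Started on the horizontal axis near the circle, the diffusion and its scheme stay on that axis. They reduce to Example 2 on $(-1,1)$, so again $\mathcal W_2^2\asymp\sqrt\Delta$.

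### 2.3 Tools: Local Comparison and Transport

Fix a small $r_0\le1/20$ depending on $V$. An *$r$-bump* is a smooth function $f$, supported in a ball $B(\theta,r)$ with $\theta\in\Omega$, such that $|f|+r|\nabla f|+r^2|\nabla^2f|\le1$. Put
$$\eta(r)=\sqrt\Delta\,\log(1/r)+(\sqrt\Delta/r)^{3/2}.$$

**Proposition 1.** *Under Assumptions 1 and 2 there are $\gamma,C>0$ such that, for small $\Delta$, every $r\in[\sqrt\Delta,r_0]$, every $r$-bump $f$ and every $T\ge0$,*
$$\big|\mathbb E[f(\bar Z_N^*);\bar\tau>T]-\mathbb E[f(Z_\tau);\tau>T]\big|\le Ce^{-\gamma T}r^{d-1}\eta(r).$$

Overshooting by $\sqrt\Delta$ suggests a relative error $\sqrt\Delta/r$ at scale $r$. That would cost $\sqrt\Delta$ in transport at each dyadic scale, and a logarithm overall. Proposition 1 shows that this leading term cancels. Near one boundary point, the mean overshoot acts like a translation of the domain, and a translation changes Lipschitz coefficients by only $O(\sqrt\Delta)$. As a result,
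$$\sum_{r=2^{-j}r_0\ge\sqrt\Delta}r\,\eta(r)\le C\sqrt\Delta.\tag{1}$$

**Proposition 2.** *Let $\lambda,\bar\lambda$ be probability measures on a component $\Gamma$ of $\Omega$. Suppose that for all $r\in[\sqrt\Delta,r_0]$, all $\theta\in\Gamma$ and all $r$-bumps $f$ centered on $\Gamma$,*
$$\lambda(B(\theta,r))\ge c_1r^{d-1},\qquad|\bar\lambda(f)-\lambda(f)|\le C_1r^{d-1}\eta(r).$$
*Then $\mathcal W_\infty[\bar\lambda,\lambda]\le C\sqrt\Delta$ for small $\Delta$, where $C$ depends only on $V,c_1,C_1$.*

All proofs are in the Appendix.

## 3 Related Work

**Discretization of stopped diffusions.** Bouchard, Geiss and Gobet [5] prove $\mathbb E|\tau-\bar\tau|=O(\Delta^{1/2})$ and an $L^2$ error $O(\Delta^{1/4})$ for the exit position, without ellipticity. Examples 2 and 3 show that in their generality no other coupling improves this order. Gobet [9] proves weak order $1/2$ for killed diffusions. Gobet and Menozzi [10] identify the leading weak error through the overshoot and remove it by shifting the boundary, extending [6, 16]. We use their mean overshoot as a device in the proof and leave the scheme unchanged. Boundary layers for discrete monitoring appear in [11]. Exact simulation [4] replaces the Euler scheme, and so answers a different question.

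**Exit distributions.** Jiang and Kennedy [12] find the first-order correction to planar harmonic measure for a continuous-state walk, tested against smooth functions. The preprint [19] compares, in Wasserstein distance, the exit measures of simple random walk and Brownian motion from a ball. Bienewald and Trottner [3] prove statistical rates for spherical FHDM, assuming that the diffusion is simulated exactly.

**Proof techniques.** Multiscale matching goes back to [1] and is used for $\mathcal W_\infty$ in [8]. Deriving bounded displacement from a discrepancy bound through Hall's theorem follows Laczkovich [13]. Proposition 2 adapts these ideas. Absorbing an unknown density bound into its own estimate is in the spirit of [17, Chapter 7].

## 4 Conclusion

For uniformly elliptic first hitting models, the squared $\mathcal W_2$ error of the Euler sampler is of order $\Delta$ on a connected boundary and can be of order $\sqrt\Delta$ on a disconnected one. Both statements are uniform for large waiting times. We have not tracked the dependence on dimension. Domains with corners and drifts that blow up at the boundary are not covered.

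## A Appendix

### A.1 Notation and Quoted Results

Throughout, $\varepsilon=\sqrt\Delta$ is small. Constants depend only on $V$ and $L$, except that in A.4 and A.6 they may also depend on $z_0$ and $T_0$, and in A.5 on $c_1$ and $C_1$.

Let $\delta$ be the signed distance to $\Omega$, positive in $V$. It is 1-Lipschitz, and $C^2$ near $\Omega$. Let $\nu$ be the inward unit normal, so that $x-x^*=\delta(x)\nu(x^*)$ for $x\notin V$. The domain has uniform interior and exterior balls. For $x\in\bar V$ and any $x'$, we have $|x'^*-x'|\le|x'-x|$ and hence $|x'^*-x|\le2|x'-x|$.

Write
$$\mathcal L_t=b_t\cdot\nabla+\tfrac12\sigma_t\sigma_t^\top:\nabla^2,\qquad Q_\ell(t,x)=[t-\ell^2,t+\ell^2]\times\bar B(x,\ell).$$
For $t<0$ we use the coefficients at time $0$. Let $\mu$ and $\bar\mu$ be the laws of $(\tau,Z_\tau)$ and $(\bar\tau,\bar Z_N^*)$.

We quote three results.

**(K) Heat kernel** [7, 15]. The diffusion killed on leaving $V$ has a transition density $q$. For $0<h\le1$,
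$$c\Lambda h^{-d/2}e^{-C|x-y|^2/h}\le q(t,x;t+h,y)\le C\Lambda h^{-d/2}e^{-c|x-y|^2/h},$$
where $\Lambda=(1\wedge\delta(x)/\sqrt h)(1\wedge\delta(y)/\sqrt h)$. This applies because $\mathcal L_t$ is a divergence-form operator with Lipschitz coefficients plus a bounded drift.

**(S) Local regularity** [14, Chapter IV and Lemma II.3.3]. Let $x\in\bar V$ and $\ell\le1$. Suppose $(\partial_t+\mathcal L_t)w=F$ in $Q_\ell(t,x)\cap(\mathbb R\times V)$, and $w=0$ on $Q_\ell\cap(\mathbb R\times\Omega)$. After rescaling $Q_\ell$ to unit size, the parabolic $C^{3/2}$ norm of $w$ on $Q_{\ell/2}\cap(\mathbb R\times\bar V)$ is at most $C(\sup|w|+\ell^2\sup|F|)$.

This norm controls $w$, $\nabla w$, the parabolic $\frac12$-Hölder constant of $\nabla w$, and the $\frac34$-Hölder constant of $w$ in time. The bound is the local $W^{2,1}_{2d+4}$ estimate followed by Sobolev embedding. If $Q_\ell\subset\mathbb R\times V$ and $F=0$, the interior Schauder estimate gives $|\nabla^2w(t,x)|\le C\ell^{-2}\sup|w|$.

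**(R) Renewal theorem** [2, Theorem VII.2.10]. Let $X>0$ have a density and a finite exponential moment, and let $z$ be bounded and exponentially decaying. The locally bounded solution of $h(y)=z(y)+\mathbb E[h(y-X);X<y]$ converges exponentially fast as $y\to\infty$.

We also use a *partition at scale $\rho$*. Take a maximal $\rho/2$-separated set $\{\theta_i\}\subset\Omega$. Normalizing standard cutoffs gives smooth $\varphi_i\ge0$, supported in $B(\theta_i,\rho)$, with $\sum_i\varphi_i=1$ on $\Omega$ and $\varphi_i\ge c$ on $B(\theta_i,\rho/2)$. Each $\varphi_i$ is $C$ times a $\rho$-bump, and the balls have bounded overlap.

### A.2 Leaving the Domain

**Lemma 1.** *There are $\gamma,\rho_0,A,c,C>0$ with the following properties.*

*(a) From any grid time and any point of $V$, the scheme survives a further time $h$ with probability at most $Ce^{-2\gamma h}$.*

*(b) Let $\varepsilon\le\rho\le\rho_0$. If the scheme is at $x\in V$ with $\delta(x)\le\rho$, then with probability at least $c$ it stops within time $\rho^2$ and $|\bar Z_N^*-x|\le A\rho$.*

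*Both statements hold for the diffusion, from any time and for all $\rho\le\rho_0$.*

*Proof.* (a) Take a smooth, compactly supported $f$ equal to $e^{ax_1}$ near $\bar V$, with $a$ so large that $\mathcal L_tf\ge c$ on $V$. By Taylor's formula, a step from $V$ increases the mean of $f$ by at least $\Delta(c-C\varepsilon)$. Since $f$ is bounded, the expected remaining time is at most $C$. Markov's inequality and the Markov property give (a).

(b) Run the scheme from $(t,x)$ without stopping for time $h=\Delta\lfloor\rho^2/\Delta\rfloor\in[\rho^2/2,\rho^2]$. Its maximal displacement is $O(\rho)$ in $L^2$. Its endpoint therefore differs from the Gaussian $x+\sigma_t(x)(W_{t+h}-W_t)$ by $O(\rho^2)$ in $L^2$.

There is a ball of radius $\rho$ outside $V$ with center within $2\rho$ of $x$. The Gaussian lands in the concentric ball of radius $\rho/2$ with probability at least $3c$. For small $\rho_0$, the endpoint error exceeds $\rho/2$ with probability at most $c$. For large $A$, the maximal displacement exceeds $A\rho/2$ with probability at most $c$. The remaining event gives (b). The proofs for the diffusion are the same. ∎

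Define $S[f]=\mathbb E\sum_{k<N}f(t_k,\bar Z_k)$.

**Lemma 2.** *Let $\varepsilon\le\rho\le\rho_0$. Suppose $f,g\ge0$ satisfy $f(t,x)\le g(t',\theta)$ whenever $0\le t'-t\le\rho^2$ and $|\theta-x|\le A\rho$. Then*
$$S[f\mathbf 1_{\delta\le\rho}]\le C(\rho/\varepsilon)^2\bar\mu(g).\tag2$$
*Moreover, for all $\rho\ge\varepsilon$ and $a>0$,*
$$S[e^{\gamma t}\mathbf 1_{\delta\le\rho}]\le C(\rho/\varepsilon)^2,\qquad S[e^{-a\delta/\varepsilon}]\le C_a.\tag3$$

*Proof.* By Lemma 1(b), the $k$-th term of the sum in (2) is at most
$$C\,\mathbb E[g(\bar\tau,\bar Z_N^*);\,0<\bar\tau-t_k\le\rho^2].$$
At most $\rho^2/\varepsilon^2$ indices $k$ satisfy the last condition, which proves (2).

Taking $f=g=e^{\gamma t}$ and using Lemma 1(a) proves the first bound in (3) for $\rho\le\rho_0$. For larger $\rho$, use $S[e^{\gamma t}]\le C/\Delta$. Summing over $\rho=2^i\varepsilon$ gives the second bound. ∎

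Let $D=|\bar Z_N-\bar Z_N^*|$ be the overshoot.

**Lemma 3.** *For all $p\ge1$, $(\mathbb ED^p)^{1/p}\le C\sqrt p\,\varepsilon$. If $\mathbb P(\bar\tau\le T)\ge a>0$, then $\mathbb E[D^p;\bar\tau\le T]^{1/p}\ge c_a\sqrt p\,\varepsilon$.*

*Proof.* A step from $x$ exits with probability at most $Ce^{-2\delta(x)/\varepsilon}$, and $D$ is at most the length of the exiting step. Cauchy–Schwarz and Gaussian moments give $\mathbb ED^p\le(C\sqrt p\,\varepsilon)^pS[e^{-\delta/\varepsilon}]$. Now use (3).

The same exit bound and (3) give $\mathbb P(\delta(\bar Z_{N-1})>K\varepsilon)\le Ce^{-K}$. Choose $K$ so that this is at most $a/2$. Then
$$\sum_{k:\,t_{k+1}\le T}\mathbb P\big(k<N,\ \delta(\bar Z_k)\le K\varepsilon\big)\ge a/2.$$
If $0<\delta(x)\le K\varepsilon$, some ball of radius $\varepsilon$ lies within $C_a\sqrt p\,\varepsilon$ of $x$ and at distance at least $\sqrt p\,\varepsilon$ from $V$. This follows from the exterior ball property when $\sqrt p\,\varepsilon$ is small, and from boundedness of $V$ otherwise. The next step lands in this ball with probability at least $e^{-C_ap}$. Summing over $k$ proves the lower bound. ∎

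### A.3 Test Functions

**Lemma 4.** *There are $\beta\ge0$ and $\psi:\mathbb R\to\mathbb R$ such that, with $\xi\sim\mathcal N(0,1)$,*
$$\psi(y)=-y-\beta\quad(y\le0),\qquad\psi(y)=\mathbb E\psi(y+\xi)\quad(y>0),$$
*and $|\psi(y)|+|\psi'(y)|\le Ce^{-cy}$ for all $y\ne0$.*

*Proof.* Start a standard Gaussian random walk at $y$. Let $h(y)$ be its mean distance below $0$ when it first lies in $(-\infty,0]$. Then $h(y)=-y$ for $y\le0$, and $h(y)=\mathbb Eh(y+\xi)$ for $y>0$.

The excess of $\xi$ over a nonnegative level, given that it is positive, is stochastically dominated by $|\xi|$. Hence $h$ is bounded on $(0,\infty)$, and the ladder height $X$ has exponential moments. It also has a density. For $y>0$,
$$h(y)=\mathbb E(X-y)^++\mathbb E[h(y-X);X<y].$$
By (R), $h$ converges exponentially fast to some $\beta$. Set $\psi=h-\beta$. The derivative bound for $y>0$ follows from $\psi'(y)=\mathbb E[\xi\psi(y+\xi)]$. For $y<0$ both bounds are immediate. ∎

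A *space-time $r$-bump* at $(t_0,\theta_0)\in[0,\infty)\times\Omega$ is a smooth $\phi$, supported in $Q_r(t_0,\theta_0)$, with
$$|\phi|+r|\nabla\phi|+r^2|\nabla^2\phi|+r^2|\partial_t\phi|\le1.$$
Fix one with $\varepsilon\le r\le r_0$, and put $u(t,x)=\mathbb E[\phi(\tau,Z_\tau)\mid Z_t=x]$. It solves $(\partial_t+\mathcal L_t)u=0$ in $\mathbb R\times V$, equals $\phi$ on $\mathbb R\times\Omega$, and vanishes for $t>t_0+r^2$. Define
$$R(t,x)=r+|x-\theta_0|+\big(1\wedge|t-t_0|^{1/2}\big),\qquad m(t,x)=e^{-\gamma|t-t_0|}(r/R)^{d+1}.$$
Unless arguments are shown, $m$, $R$ and $\delta$ are evaluated at $(t,x)$. On $\mathbb R\times\bar V$ we have $\delta+\varepsilon\le R\le C$.

For $|t'-t|\le\Delta$, put $H=1+|x'-x|/\varepsilon$. Then $R\le R(t',x')+\varepsilon H\le2HR(t',x')$, so
$$m(t',x')\le CH^{d+1}m.\tag4$$
Extend $u$ to all $x\in\mathbb R^d$ by
$$U(t,x)=u(t,x^*)+\nabla u(t,x^*)\cdot(x-x^*).$$

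**Lemma 5.** *For $x\in V$,*
$$|u|\le Cm,\qquad|\nabla u|\le Cm/R,\qquad|\nabla^2u|\le Cm/(R\delta).\tag5$$
*The first two bounds also hold on $\bar V$. For $x\in\bar V$, $x'\in\mathbb R^d$ and $|t'-t|\le\Delta$,*
$$\begin{aligned}&|U(t',x')-u(t,x)-\nabla u(t,x)\cdot(x'-x)|\\&\qquad+\varepsilon|\nabla u(t',x'^*)-\nabla u(t,x)|\le Cm(\varepsilon/R)^{3/2}H^{d+4}.\end{aligned}\tag6$$

*Proof.* If $R\le10r$, then $m\ge c$, while $|u|\le1$. Suppose $R>10r$. Then $\phi(t,x)=0$, and Itô's formula gives
$$u(t,x)=\int_t^\infty\!\!\int_Vq(t,x;s,y)\,(\partial_s+\mathcal L_s)\phi(s,y)\,dy\,ds.$$
By (K), and by Chapman–Kolmogorov and Lemma 1(a) when $s-t>1$,
$$q(t,x;s,y)\le C\delta(y)\,e^{-\gamma(s-t)}\big(|x-y|+1\wedge\sqrt{s-t}\big)^{-(d+1)}.$$
On the support of $\phi$ the last bracket is at least $R/2$, and $\delta(y)\le r$. This support has volume at most $Cr^{d+2}$, and $|(\partial_s+\mathcal L_s)\phi|\le Cr^{-2}$. Hence $|u|\le Cm$.

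Apply (S) to $u-\phi$ with $\ell=c'R$, where $c'$ is so small that $m$ and $R$ vary by bounded factors on $Q_\ell(t,x)$. The right-hand side of the equation is at most $Cm/R^2$, since $R\le3r$ on the support of $\phi$. For the same reason, the rescaled $C^{3/2}$ norm of $\phi$ is at most $Cm$. Thus the rescaled $C^{3/2}$ norm of $u$ is at most $Cm$, which gives the gradient bound.

On a cylinder of radius $c'\delta$ about $(t,x)$, it follows that $|u-u(t,x)|\le Cm\delta/R$. The interior estimate in (S) gives the Hessian bound.

For (6), first take $x'\in\bar V$. If $\varepsilon H\le c'R/2$, the $C^{3/2}$ bound shows that the left side is at most $Cm(\varepsilon H/R)^{3/2}$. Otherwise, (4) and (5) bound it by $CmH^{d+1}$, and $1\le C(\varepsilon H/R)^{3/2}$. So (6) holds with $H^{d+3}$ when $x'\in\bar V$.

For general $x'$, apply this at $x'^*$. The extra term is $(\nabla u(t',x'^*)-\nabla u(t,x))\cdot(x'-x'^*)$, and $|x'-x'^*|\le\varepsilon H$. ∎

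From now on, $(t',x')$ denotes one Euler step from $(t,x)$ with $x\in V$:
$$t'=t+\Delta,\qquad x'=x+b_t(x)\Delta+\varepsilon\sigma_t(x)G,\qquad G\sim\mathcal N(0,I).$$
Put $\Xi=1+|G|$, so that $|x'-x|\le L\varepsilon\Xi$.

**Lemma 6.** *For every fixed vector $v$ with $|v|\le\beta L\varepsilon$,*
$$|\mathbb EU(t',x'+v)-U(t,x+v)|\le Cm\Big[\frac{\varepsilon^3}{R(\delta+\varepsilon)}+(\varepsilon/R)^{3/2}e^{-\delta/\varepsilon}\Big].$$

*Proof.* Let $Y_h=x+v+b_t(x)h+\sigma_t(x)W_h$ for $0\le h\le\Delta$, and let $K_0=4(1+L+\beta L)$. If $\delta<K_0\varepsilon$, set $\zeta=0$. Otherwise let $\zeta$ be the minimum of $\Delta$ and the exit time of $Y$ from $B(x,\delta/2)$. In both cases $\mathbb P(\zeta<\Delta)\le Ce^{-2\delta/\varepsilon}$.

Before time $\zeta$, the quantities $m,R,\delta$ at $(t+h,Y_h)$ are comparable to their values at $(t,x)$. The frozen coefficients differ from the true ones by at most $C(|Y_h-x|+\varepsilon)$. Itô's formula and (5) give
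$$|\mathbb EU(t+\zeta,Y_\zeta)-U(t,x+v)|\le Cm\frac{\varepsilon^3}{R(\delta+\varepsilon)}.$$
On $\{\zeta<\Delta\}$, apply (6) at both endpoints to get
$$U(t',Y_\Delta)-U(t+\zeta,Y_\zeta)=\nabla u(t,x)\cdot(Y_\Delta-Y_\zeta)+O\Big(m(\varepsilon/R)^{3/2}\big(1+\max_h|Y_h-x|/\varepsilon\big)^{d+4}\Big).$$
By optional stopping, the mean of the linear term is at most $Cm\varepsilon^2R^{-1}\mathbb P(\zeta<\Delta)$ in absolute value. Also $\varepsilon^2/R\le C(\varepsilon/R)^{3/2}$. Cauchy–Schwarz bounds the remainder. ∎

### A.4 Proof of Proposition 1

We first treat the space-time bump $\phi$. Freeze the geometry at its center by setting
$$\nu_0=\nu(\theta_0),\qquad s_0=|\sigma_{t_0}(\theta_0)^\top\nu_0|\in[L^{-1},L],\qquad v=\beta\varepsilon s_0\nu_0.$$
Let $g(t,x)=\nu_0\cdot\nabla u(t,x^*)$, and define
$$F(t,x)=U(t,x+v)+\varepsilon s_0\,g(t,x)\,\psi\Big(\frac{\delta(x)}{\varepsilon s_0}\Big).$$
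The local errors will be bounded by a multiple of
$$\mathcal E=m\Big[\frac{\varepsilon^3}{R(\delta+\varepsilon)}+e^{-c\delta/\varepsilon}\big(\varepsilon+(\varepsilon/R)^{3/2}\big)\Big].$$

**Step 1: one step of the scheme.** We claim that $|\mathbb EF(t',x')-F(t,x)|\le C\mathcal E$. Lemma 6 handles the first term of $F$. For the second, put
$$y=\frac{\delta(x)}{\varepsilon s_0},\qquad y'=\frac{\delta(x')}{\varepsilon s_0},\qquad\xi=\frac{\nu_0\cdot\sigma_{t_0}(\theta_0)G}{s_0}\sim\mathcal N(0,1).$$
Since $\delta$ is Lipschitz, and $C^2$ near $\theta_0$,
$$|\delta(x')-\delta(x)-\nu_0\cdot(x'-x)|\le C(|x-\theta_0|+|x'-x|)\,|x'-x|.$$
Also $\|\sigma_t(x)-\sigma_{t_0}(\theta_0)\|\le CR$. Therefore
$$|y'-y|\le C\Xi,\qquad|y'-y-\xi|\le CR\,\Xi^2.$$

The function $\psi$ can jump only at $0$. So Lemma 4 gives
$$|\psi(y')-\psi(y+\xi)|\le Ce^{-cy+C\Xi}\big(R\,\Xi^2+\mathbf 1_{|y+\xi|\le CR\Xi^2}\big).$$
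For any interval $I$ and any $j\ge1$, we have $\mathbb P(\xi\in I,\ \Xi\ge j)\le C|I|e^{-cj^2}$. Splitting according to $\lfloor\Xi\rfloor$ and using $\psi(y)=\mathbb E\psi(y+\xi)$ yields
$$|\mathbb E\psi(y')-\psi(y)|\le CRe^{-cy}.$$

The mean increment of the second term of $F$ equals
$$\varepsilon s_0\,g(t,x)\big(\mathbb E\psi(y')-\psi(y)\big)+\varepsilon s_0\,\mathbb E\big[(g(t',x')-g(t,x))\psi(y')\big].$$
By (5), the first part is $O(m\varepsilon e^{-cy})$. By (6) and $|\psi(y')|\le Ce^{-cy+C\Xi}$, the second part is $O(m(\varepsilon/R)^{3/2}e^{-cy})$. This proves the claim.

**Step 2: the value at exit.** Suppose $x'\notin V$. Applying (6) at $x'$ and at $x'+v$ gives
$$U(t',x'+v)=U(t',x')+\beta\varepsilon s_0\,g(t',x')+O\big(m(\varepsilon/R)^{3/2}\Xi^{d+4}\big).$$
By definition,
$$U(t',x')=\phi(t',x'^*)+\delta(x')\,\nu(x'^*)\cdot\nabla u(t',x'^*).$$
The second term of $F(t',x')$ equals $-g(t',x')(\delta(x')+\beta\varepsilon s_0)$. Adding these expressions, we obtain
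$$F(t',x')-\phi(t',x'^*)=\delta(x')\big(\nu(x'^*)-\nu_0\big)\cdot\nabla u(t',x'^*)+O\big(m(\varepsilon/R)^{3/2}\Xi^{d+4}\big).$$
Here $|\nu(x'^*)-\nu_0|\le CR(t',x'^*)$ and $|\delta(x')|\le L\varepsilon\Xi$. By (4) and (5), the first term on the right is $O(m\varepsilon\Xi^{d+2})$. Exiting requires $\Xi\ge\delta/(L\varepsilon)$, so
$$\mathbb E\big[|F(t',x')-\phi(t',x'^*)|;\ x'\notin V\big]\le C\mathcal E.$$

**Step 3: summation.** Since $R(0,z_0)\ge\delta(z_0)$, (5) and (6) give
$$|\mu(\phi)|=|u(0,z_0)|\le Ce^{-\gamma t_0}r^{d+1},\qquad|F(0,z_0)-u(0,z_0)|\le C\varepsilon e^{-\gamma t_0}r^{d+1}.\tag7$$
Telescope $F$ along the scheme. The sum is finite because $F$ vanishes for $t>t_0+r^2$. Steps 1 and 2 give
$$|\bar\mu(\phi)-\mu(\phi)|\le CS[\mathcal E]+C\varepsilon e^{-\gamma t_0}r^{d+1}.$$

To bound $S[\mathcal E]$, introduce
$$M(r)=\sup\big\{e^{\gamma t}\ell^{-(d+1)}\bar\mu(Q_\ell(t,\theta)):\ r\le\ell\le1,\ t\ge0,\ \theta\in\Omega\big\}.$$
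It is finite by Lemma 1(a). Split $[0,\infty)\times V$ into the sets
$$E_{\ell,\rho}=\{\ell\le R<2\ell,\ \rho/2<\delta+\varepsilon\le\rho\},\qquad\ell=2^jr,\quad\rho=2^{i+1}\varepsilon,\quad i,j\ge0.$$
Such a set is empty unless $\rho<4\ell$ and $\ell\le C$. We claim that
$$S[m\mathbf 1_{E_{\ell,\rho}}]\le C(1+M(r))\,e^{-\gamma t_0}r^{d+1}(\rho/\varepsilon)^2.$$
If $\ell$ is below a small constant, then $E_{\ell,\rho}\subset Q_{2\ell}(t_0,\theta_0)$ and $m\le(r/\ell)^{d+1}$ on this set. The claim follows from (2), applied to the indicators of $Q_{2\ell}(t_0,\theta_0)$ and $Q_{(4A+5)\ell}(t_0,\theta_0)$. For larger $\ell$ we have $m\le Cr^{d+1}e^{-\gamma t_0}e^{\gamma t}$, and the claim follows from (3).

For fixed $\ell$,
$$\sum_{\rho<4\ell}(\rho/\varepsilon)^2\Big[\frac{\varepsilon^3}{\ell\rho}+e^{-c\rho/\varepsilon}\big(\varepsilon+(\varepsilon/\ell)^{3/2}\big)\Big]\le C\big(\varepsilon+(\varepsilon/\ell)^{3/2}\big).$$
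Summing over the $O(\log(1/r))$ values of $\ell$ gives
$$|\bar\mu(\phi)-\mu(\phi)|\le C(1+M(r))\,e^{-\gamma t_0}r^{d+1}\eta(r).\tag8$$

**Step 4: bounding $M$.** Let $K\ge1$ and $K\varepsilon\le\ell\le r_0/2$. Choose a nonnegative space-time $2\ell$-bump that is at least $c$ on $Q_\ell(t,\theta)$, and apply (7) and (8) to it. For $\ell>r_0/2$, use Lemma 1(a) instead. This gives
$$M(K\varepsilon)\le C+C(1+M(K\varepsilon))\big(\varepsilon\log(1/\varepsilon)+K^{-3/2}\big),$$
where $C$ does not depend on $K$. Fix $K$ large and then take $\varepsilon$ small. The last term can be absorbed, so $M(K\varepsilon)\le C$. Hence $M(\varepsilon)\le K^{d+1}M(K\varepsilon)\le C$. For $\varepsilon\le r\le r_0$, we conclude that
$$|\bar\mu(\phi)-\mu(\phi)|\le Ce^{-\gamma t_0}r^{d+1}\eta(r),\qquad(\mu+\bar\mu)(Q_r(t_0,\theta_0))\le Ce^{-\gamma t_0}r^{d+1}.\tag9$$
The bound on $\mu(Q_r)$ follows from (7) by the same choice of bump, or from Lemma 1(a) if $r>r_0/2$.

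**Step 5: truncation in time.** Let $f$ be an $r$-bump. Take a smooth nondecreasing $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\rho_j=2^{-j}r$ and $\chi_j(t)=\chi((t-T)/\rho_j^2)$. Choose $J$ with $\varepsilon\le\rho_J<2\varepsilon$, and write
$$\mathbf 1_{t>T}=\chi_0+\sum_{j<J}(\chi_{j+1}-\chi_j)+(\mathbf 1_{t>T}-\chi_J).$$
We integrate $f$ times each piece against $\bar\mu-\mu$ and use (9).

- The function $f\chi_0$ is the sum over $i\ge0$ of $f\cdot[\chi_0(t-ir^2)-\chi_0(t-(i+1)r^2)]$. Each term is $C$ times a space-time $r$-bump at time $T+(i+1)r^2$. The total contribution is at most $Ce^{-\gamma T}r^{d-1}\eta(r)$.
- A partition at scale $\rho_j$ splits $f(\chi_{j+1}-\chi_j)$ into at most $C(r/\rho_j)^{d-1}$ bounded multiples of space-time $\rho_j$-bumps at time $T$. They contribute at most $Ce^{-\gamma T}r^{d-1}\rho_j^2\eta(\rho_j)$. Since $\rho_j\eta(\rho_j)\le C\varepsilon$, the sum over $j$ is at most $Ce^{-\gamma T}r^{d-1}\varepsilon$.
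- The last piece is bounded by $1$ and supported in at most $C(r/\rho_J)^{d-1}$ boxes $Q_{\rho_J}(T,\theta)$. It contributes at most $Ce^{-\gamma T}r^{d-1}\varepsilon^2$.

Since $\varepsilon\le\eta(r)$, the proposition follows. ∎

Using a partition at scale $r_0$, we also obtain, for each fixed smooth $f$,
$$\big|\mathbb E[f(\bar Z_N^*);\bar\tau>T]-\mathbb E[f(Z_\tau);\tau>T]\big|\le C_f\,\varepsilon e^{-\gamma T}.\tag{10}$$

### A.5 Proof of Proposition 2

If $d=1$, then $\Gamma$ is a point and there is nothing to prove. Let $d\ge2$, and put $r_j=2^{-j}r_0$. For a large constant $K$, choose $J$ with $\ell=r_J\in[K\varepsilon,2K\varepsilon)$. Until $K$ is fixed below, no constant depends on it.

Let $\{\varphi_{j,i}\}_i$ be a partition of $\Gamma$ at scale $r_j$, with centers $\theta_{j,i}$. At the finest scale, call two indices adjacent if their centers are within $2\ell$. Degrees are bounded. For a set $I$ of such indices, let $\partial I$ be its neighbors outside $I$, and put $f=\sum_{i\in I}\varphi_{J,i}$. We show that
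$$|\bar\lambda(f)-\lambda(f)|\le C\varepsilon\,\ell^{d-2}|\partial I|.\tag{11}$$

Let $a_{j,i}$ be the surface average of $f$ over $\Gamma\cap B(\theta_{j,i},r_j)$, and let $f_j=\sum_ia_{j,i}\varphi_{j,i}$. Except for at most $C|\partial I|$ indices $i$, the function $f$ equals $\mathbf 1_I(i)$ throughout $\Gamma\cap B(\theta_{J,i},\ell)$. Hence its surface gradient satisfies
$$\|\nabla_\Gamma f\|_{L^1(\Gamma)}\le C\ell^{d-2}|\partial I|.$$
For the same reason, $f-f_J=\sum_i(\mathbf 1_I(i)-a_{J,i})\varphi_{J,i}$ has at most $C|\partial I|$ nonzero terms. Since $\ell\eta(\ell)\le C\varepsilon$,
$$|(\bar\lambda-\lambda)(f-f_J)|\le C\ell^{d-1}\eta(\ell)|\partial I|\le C\varepsilon\ell^{d-2}|\partial I|.$$

For $1\le j\le J$, we have on $\Gamma$
$$f_j-f_{j-1}=\sum_{i,i'}(a_{j,i}-a_{j-1,i'})\,\varphi_{j,i}\varphi_{j-1,i'}.$$
Each product is $C$ times an $r_j$-bump. When it is nonzero, the $L^1$ Poincaré inequality in a chart gives
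$$|a_{j,i}-a_{j-1,i'}|\le Cr_j^{2-d}\int_{\Gamma\cap B(\theta_{j,i},10r_j)}|\nabla_\Gamma f|.$$
By bounded overlap,
$$|(\bar\lambda-\lambda)(f_j-f_{j-1})|\le Cr_j\eta(r_j)\|\nabla_\Gamma f\|_{L^1}.$$

Finally, $\Gamma$ is connected, so the global Poincaré inequality puts every $a_{0,i}$ within $C\|\nabla_\Gamma f\|_{L^1}$ of the average of $f$. The measure $\bar\lambda-\lambda$ annihilates constants, so $|(\bar\lambda-\lambda)(f_0)|\le C\varepsilon\|\nabla_\Gamma f\|_{L^1}$. Summing over $j$ with (1) proves (11).

The lower bound on $\lambda$ gives $\lambda(\varphi_{J,i})\ge c\ell^{d-1}\ge cK\varepsilon\ell^{d-2}$ for every $i$. Fix $K$ large. Then (11) implies
$$\sum_{i\in I}\bar\lambda(\varphi_{J,i})\le\sum_{i\in I\cup\partial I}\lambda(\varphi_{J,i})\qquad\text{for every }I.$$
By the weighted form of Hall's theorem, the probability vectors $(\bar\lambda(\varphi_{J,i}))_i$ and $(\lambda(\varphi_{J,i}))_i$ have a coupling supported on equal or adjacent indices. Given such a pair $(i,i')$, draw points from the normalizations of $\varphi_{J,i}\bar\lambda$ and $\varphi_{J,i'}\lambda$. These points have laws $\bar\lambda$ and $\lambda$, and they are within $4\ell\le8K\varepsilon$. ∎

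### A.6 Proof of Theorem 1

We first show that
$$cr^{d-1}\le\mathbb P\big(Z_\tau\in B(\theta,r),\ \tau\le T\big)\le Cr^{d-1}\qquad(\theta\in\Omega,\ \varepsilon\le r\le r_0).\tag{12}$$
The upper bound follows by summing (9) over time intervals of length $r^2$.

For the lower bound, put $T'=1\wedge T_0$, and let $\rho=c'r$ with $c'$ small. For $t\in[T'/4,T'/2]$, (K) and the interior ball property give
$$\mathbb P\big(\tau>t,\ Z_t\in B(\theta,\rho)\big)\ge c\rho^{d+1}.$$
By Lemma 1(b), $\mu((t,t+\rho^2]\times B(\theta,r))\ge c\rho^{d+1}$. Summing over $c\rho^{-2}$ disjoint time intervals proves (12).

(a) By (12), every component $\Gamma$ satisfies $\mathbb P(Z_\tau\in\Gamma,\tau\le T)\ge c$. By (10), applied at times $0$ and $T$, the corresponding probability for the scheme differs from it by at most $C\varepsilon$. Hence $\mathbb P(\bar\tau\le T)\ge c$ and $\kappa_T\le C\varepsilon$.

Let $\lambda=\pi_T(\cdot\mid\Gamma)$ and $\bar\lambda=\bar\pi_T^*(\cdot\mid\Gamma)$. Proposition 1 at times $0$ and $T$, together with (12), verifies the hypotheses of Proposition 2. The different normalizations add at most $C\varepsilon r^{d-1}\le Cr^{d-1}\eta(r)$. Thus $\mathcal W_\infty[\bar\lambda,\lambda]\le C\varepsilon$.

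Couple the two component labels so that they agree with probability $1-\kappa_T$. When they agree, use the coupling just obtained. This proves (a).

(b) Lemma 3 gives $\mathcal W_p[\bar\pi_T,\bar\pi_T^*]\le C\sqrt p\,\varepsilon$. Part (a) gives
$$\mathcal W_p[\bar\pi_T^*,\pi_T]\le C\varepsilon+\mathrm{diam}(V)\,\kappa_T^{1/p}.$$
The upper bound follows from the triangle inequality.

For the lower bound, let $(\bar X,X)$ be any coupling of $\bar\pi_T$ and $\pi_T$. Since $|\bar X-X|\ge\mathrm{dist}(\bar X,\Omega)$, Lemma 3 gives $\|\bar X-X\|_{L^p}\ge c\sqrt p\,\varepsilon$. With probability at least $\kappa_T$, the points $\bar X^*$ and $X$ lie in different components. On that event $|\bar X-X|\ge\frac12|\bar X^*-X|\ge c$. Hence also $\|\bar X-X\|_{L^p}\ge c\kappa_T^{1/p}$. ∎

### A.7 Proof of Theorem 2

Put $\delta_0=\delta(z_0)\le1$, and let $\theta\in\Omega$ be nearest to $z_0$. Here $c$ and $C$ do not depend on $z_0$. We use two choices of a smooth function $f\ge0$:

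- $f(x)=|x-\theta|^2$;
- if $\Omega$ is disconnected, a function equal to $0$ on the component containing $\theta$ and to $1$ on the others.

In both cases $f(\theta)=0$ and $\max_\Omega f\ge c$. Let $u(t,x)=\mathbb E[f(Z_\tau)\mid Z_t=x]$, and define $U$ as in A.3. By (S), $u$ is bounded in parabolic $C^{3/2}$. The estimates (5) and (6), and hence Lemma 6, therefore hold with $m=R=1$.

**The mean exit time.** By (K), $\mathbb P(\tau>t)\le C\delta_0/\sqrt t$ for $t\le1$. Together with Lemma 1(a), this gives $\mathbb E\tau\le C\delta_0$. Integrating (10) over $T$, with the constant test function, shows that $\mathbb E\bar\tau\to\mathbb E\tau$. So for $\Delta$ small in terms of $z_0$,
$$\mathbb E\bar\tau\le C\delta_0,\qquad\mathbb E|\bar Z_N^*-\theta|\le2\,\mathbb E|\bar Z_N-\theta|\le C\delta_0^{1/2}.\tag{13}$$
The second bound uses optional stopping.

**The interior error.** For $\rho\ge\varepsilon$, use (3) on dyadic layers within $\{\delta\le\rho\}$, and bound the rest by the total number of steps. This gives
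$$S\Big[\frac{\varepsilon^3}{\delta+\varepsilon}\Big]\le C\varepsilon\rho+\frac{\varepsilon\,\mathbb E\bar\tau}{\rho}.$$
Take $\rho=\delta_0^{1/2}$ and telescope Lemma 6 with $v=0$. Dominated convergence applies because $|U|\le C(1+D)$ along the stopped scheme. We obtain
$$|\mathbb EU(\bar\tau,\bar Z_N)-u(0,z_0)|\le C\varepsilon\big(\delta_0^{1/2}+\varepsilon^{1/2}\big).\tag{14}$$

**The overshoot.** The function $u$ is nonnegative and Lipschitz in space, and $\max_\Omega f\ge c$. So (K) gives
$$u(t,x)\ge\int_Vq(t,x;t+1,y)\,u(t+1,y)\,dy\ge c\,\delta(x).$$
Since $u(t,\theta)=0$, it follows that $\partial_\nu u(t,\theta)\ge c$. By Hölder continuity, $\partial_\nu u(t,y)\ge c-C|y-\theta|^{1/2}$ for $y\in\Omega$. Lemma 3 with $T=\infty$, Cauchy–Schwarz and (13) now yield
$$\mathbb E\big[D\,\partial_\nu u(\bar\tau,\bar Z_N^*)\big]\ge c\varepsilon-C\varepsilon\delta_0^{1/4}.$$
By definition, $U(\bar\tau,\bar Z_N)=f(\bar Z_N^*)-D\,\partial_\nu u(\bar\tau,\bar Z_N^*)$. Combining this with (14), and taking first $\delta_0$ and then $\Delta$ small, we get
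$$\mathbb Ef(\bar Z_N^*)-\mathbb Ef(Z_\tau)\ge c\varepsilon.$$

**Finite waiting times.** Write
$$\pi_T(f)=\frac{\mathbb Ef(Z_\tau)-\mathbb E[f(Z_\tau);\tau>T]}{1-\mathbb P(\tau>T)},$$
and likewise for $\bar\pi_T^*(f)$. For large $T$, both denominators lie in $[1/2,1]$. By (10), each tail term differs from its discrete counterpart by at most $C_{z_0}\varepsilon e^{-\gamma T}$. Therefore, for all sufficiently large $T$,
$$\bar\pi_T^*(f)-\pi_T(f)\ge c\varepsilon-C_{z_0}\varepsilon e^{-\gamma T}\ge c\varepsilon/2.$$
The first choice of $f$ is Lipschitz on $\Omega$, which gives the bound on $\mathcal W_1$. The second gives $\kappa_T\ge c\varepsilon/2$. The last assertion of the theorem then follows from Theorem 1. ∎
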